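# A second order Pontryagin principle with controlled volatility and needle directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove second order necessary conditions in Pontryagin form for stochastic control problems in which the control enters the volatility. The noise is Brownian, the initial state is fixed, and there are finitely many equality and inequality constraints on expectations of the final state. The set of admissible controls need only be stable under concatenation in time, so delayed, partial and open-loop information are covered. A critical direction may combine a tangent direction with needle variations spread over the whole horizon. For each such direction, one multiplier satisfies both Peng's maximum condition, in integral form, and a second order inequality. No constraint qualification is needed. The data are of class $C^{2,1}$, or $C^{4,1}$ when the needles change the volatility, with standard growth bounds. The tangent part must admit a second order tangent, unless the control constraints are polyhedral.

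**Key words.** Stochastic control, controlled volatility, second order necessary conditions, Peng's maximum principle, relaxation, partial information.

## 1. Introduction

We study the optimal control of a stochastic differential equation with random coefficients, whose drift and volatility both depend on the control. There are constraints on the control, possibly including constraints on the information it may use, and finitely many constraints on expectations of the final state. We look for necessary conditions for local optimality.

First order conditions go back to Kushner [13] and Bismut [1], among others. For a controlled volatility, Peng [16] showed that the Hamiltonian must be corrected by a term involving a second costate.

Two families of second order conditions are known. The first uses tangent directions to the control constraints. It was developed by Bonnans and Silva [4], and extended to nonconvex control sets and state constraints by Frankowska, Zhang and Zhang [10, 11, 12] and by Frankowska and Lü [9]. The multiplier in these inequalities satisfies a stationarity condition, which is weaker than Peng's condition. The second family uses a short needle variation, and gives pointwise conditions for singular controls in the absence of state constraints. See Tang [20] for an uncontrolled volatility, and Zhang and Zhang [23], who use four adjoint equations, for a controlled one.

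A second order condition is in *Pontryagin form* when its multiplier also satisfies the maximum principle. For deterministic problems we refer to [3, 15], and to Warga [22] and Lou [14] for conditions along relaxed directions. Bonnans [2, Theorem 3.2] gave a stochastic result of this form. It assumes that the volatility is uncontrolled, that the dynamics are uniformly continuous in time, and that the control set is a time independent polyhedron satisfying an inward condition. It applies to bounded, strict critical directions.

We extend that theorem in three ways.

1. The volatility may depend on the control. The multiplier in the second order inequality then satisfies Peng's condition.
2. Critical directions may have a needle part, spread over $[0,T]$. When the needles change the volatility, we need $C^{4,1}$ data, and the second variation involves a covariance process $\Sigma$ in addition to the linearized state. To our knowledge this inequality is new even with full information and no final constraints.
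3. The admissible set is only required to be stable under concatenation in time. Time regularity and the inward condition are not needed. For polyhedral control sets we allow all critical directions in $L^4$, strict or not.

As in [2], the initial state is fixed and there are no running state constraints. We do not discuss sufficiency.

We keep from [2, 3] the idea of relaxing over finitely many controls. With a controlled volatility, fast switching creates noise that is asymptotically independent of the driving Brownian motion. Our relaxed equation accounts for it by a finite version of the martingale measure formulation of [6, 7]. We expand this equation to second order with a polynomial-valued costate, whose coefficients play the role of the adjoint processes of [16, 23]. We then conclude by the classical separation and fixed point argument.

Under full information, another approach to expectation constraints relies on convexity properties of the set of reachable laws; see Pfeiffer [17] and Pfeiffer, Tan and Zhou [18]. That approach does not extend to our setting, where a global solution need not minimize any Lagrangian (example 3.7).

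Section 2 gives the setting, and section 3 the results and examples. In section 4 we derive the results from two propositions, which are proved in sections 5 and 6. The appendix collects standard estimates.

## 2. Setting

### 2.1. Function spaces

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F_T,\mathbb P)$, with augmented natural filtration $\mathbb F=(\mathcal F_t)_{t\le T}$. The abbreviation a.e. and the $L^\beta$ norms $\|\cdot\|_\beta$ refer to $dt\otimes d\mathbb P$. We denote by $\mathcal U^\beta$ the space of progressively measurable $\mathbb R^m$-valued processes with $\|u\|_\beta<\infty$, and we set
$$\|x\|_{\beta,\infty}:=\big(\mathbb E\operatorname{ess\,sup}_t|x(t)|^\beta\big)^{1/\beta}.$$
For a function $\psi$ of $y\in\mathbb R^n$ and an $n\times n$ matrix $\Sigma$, we write $\psi_{yy}:\Sigma=\sum_{a,b}\Sigma_{ab}\,\partial_a\partial_b\psi$. The argument $\omega$ is usually omitted.

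### 2.2. The control problem

The state $y[u]$ associated with $u\in\mathcal U^2$ solves
$$dy=f(t,u,y)\,dt+\sum_{i=1}^d\sigma^i(t,u,y)\,dW_i,\qquad y(0)=y_0\in\mathbb R^n. \tag{2.1}$$
The problem is
$$\operatorname{Min}_{u\in\mathcal U_{ad}}\ J(u):=\mathbb E\varphi(y[u](T))\quad\text{s.t.}\quad \mathbb E\Phi(y[u](T))\in\{0\}^{n_E}\times\mathbb R_-^{n_I}. \tag{P}$$
Set $n_\Phi:=n_E+n_I$, $\chi:=(\varphi,\Phi)$ and $\Gamma(u):=\mathbb E\chi(y[u](T))\in\mathbb R^{1+n_\Phi}$.

For $N\in\{2,4\}$, hypothesis $(H_N)$ consists of the following two conditions, with deterministic constants.

- The random functions $f$ and $\sigma$ are progressively measurable and of class $C^N$ in $(u,y)$. Their derivatives of orders $1$ to $N$ are uniformly bounded and Lipschitz in $(u,y)$. The values $f(t,u,0)$ and $\sigma(t,u,0)$ are uniformly bounded.
- The random function $\chi$ is $\mathcal F_T$-measurable and of class $C^N$ in $y$. On each ball $|y|\le\rho$, its derivatives of orders $0$ to $N$ and their Lipschitz constants are bounded by $C(1+\rho)^\kappa$.

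We always assume $(H_2)$. By lemma A.1, $\|y[u]\|_{\beta,\infty}$ is bounded uniformly in $u$ for each $\beta<\infty$, and $\Gamma$ is Lipschitz on $\mathcal U^2$.

Our standing assumption on $\mathcal U_{ad}\subset\mathcal U^2$ is
$$u,u'\in\mathcal U_{ad},\ \tau\in[0,T]\quad\Longrightarrow\quad \mathbf 1_{[0,\tau)}u+\mathbf 1_{[\tau,T]}u'\in\mathcal U_{ad}. \tag{2.2}$$
It holds in the *standard case*
$$\mathcal U_{ad}=\{u\in\mathcal U^2;\ u\text{ is }\mathbb G\text{-progressive and }u(t,\omega)\in U(t,\omega)\text{ a.e.}\}, \tag{2.3}$$
where $\mathbb G$ is any subfiltration of $\mathbb F$, and $U$ is a $\mathbb G$-progressive multimapping with nonempty closed values. It also holds when the components of $u$ are adapted to different subfiltrations.

Throughout, $\bar u$ is a feasible control and $\bar y:=y[\bar u]$. A bar denotes evaluation along $(\bar u,\bar y)$, as in $\bar f_y(t)$. We set
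$$\mathcal B:=\{u\in\mathcal U_{ad};\ u-\bar u\in\mathcal U^\infty\}.$$

**Definition 2.1.** The control $\bar u$ is a *Pontryagin minimum* if, for each $R>0$, there exists $\varepsilon>0$ such that $J(u)\ge J(\bar u)$ for all feasible $u$ satisfying
$$\|u-\bar u\|_\infty\le R,\qquad \int_0^T|u-\bar u|\,dt\le\varepsilon\quad\text{a.s.}$$

Every local minimum in the $L^1$ or $L^2$ norm is a Pontryagin minimum.

### 2.3. Hamiltonians and costate

For $\lambda=(\nu,\Psi)\in\mathbb R\times\mathbb R^{n_\Phi}$, the usual Hamiltonian and final Lagrangian are
$$H:=p\cdot f+\sum_i q^i\cdot\sigma^i,\qquad L^F:=\lambda\cdot\chi .$$
We also need a Hamiltonian acting on polynomials in the deviation $\xi=y-\bar y(t)$. Put
$$\tilde f(t,u,\xi):=f(t,u,\bar y(t)+\xi)-\bar f(t),\qquad \tilde\sigma(t,u,\xi):=\sigma(t,u,\bar y(t)+\xi)-\bar\sigma(t).$$
Let $\mathcal P_N$ be the space of real polynomials on $\mathbb R^n$ of degree at most $N$ that vanish at $0$. Let $\mathsf T_N\psi\in\mathcal P_N$ be the Taylor polynomial of $\psi-\psi(0)$ at $0$. For $V\in\mathcal P_N$ and $Z\in\mathcal P_N^d$, define
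$$\mathbb H(t,u,\xi;V,Z):=\nabla V(\xi)\cdot\tilde f+\sum_i\Big(\nabla Z^i(\xi)\cdot\tilde\sigma^i+\tfrac12D^2V(\xi)(\tilde\sigma^i,\tilde\sigma^i)\Big). \tag{2.4}$$
Under $(H_N)$, the *costate* $(V,Z)$ associated with $\lambda$ is the solution of
$$-dV=\mathsf T_N\mathbb H(t,\bar u(t),\cdot\,;V,Z)\,dt-\sum_iZ^i\,dW_i,\qquad V(T)=\mathsf T_NL^F(\bar y(T)+\cdot). \tag{2.5}$$
This is a finite dimensional linear backward equation with bounded coefficients, and its final value has moments of all orders. Lemma A.2 applies, and $(V,Z)$ is linear in $\lambda$.

Write $V=p\cdot\xi+\frac12P\xi\cdot\xi+\cdots$ and $Z^i=q^i\cdot\xi+\frac12R^i\xi\cdot\xi+\cdots$, with $P$ and $R^i$ symmetric. Since $\tilde f$ and $\tilde\sigma$ vanish at $(\bar u(t),0)$, the system (2.5) is triangular with respect to the degree. Its first two levels are the equations of Peng [16]:
$$\begin{aligned}
-dp&=\nabla_y\bar H\,dt-\textstyle\sum_iq^i\,dW_i,\\
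-dP&=\Big(\bar f_y^\top P+P\bar f_y+\bar H_{yy}+\textstyle\sum_i\big(\bar\sigma_y^{i\top}P\bar\sigma^i_y+\bar\sigma_y^{i\top}R^i+R^i\bar\sigma^i_y\big)\Big)dt-\textstyle\sum_iR^i\,dW_i,
\end{aligned}\tag{2.6}$$
with $p(T)=\nabla L^F(\bar y(T))$ and $P(T)=D^2L^F(\bar y(T))$.

Define the *Hamiltonian gap*
$$h(t,u,\xi):=\mathbb H(t,u,\xi;V(t),Z(t))-\mathbb H(t,\bar u(t),\xi;V(t),Z(t)). \tag{2.7}$$
It is linear in $\lambda$, and $h(t,\bar u(t),\xi)=0$ for all $\xi$. Let $\Delta_u$ denote the increment of a function when $\bar u(t)$ is replaced by $u$, the state and costate being fixed. Then
$$h(t,u,0)=\Delta_uH+\tfrac12\sum_iP\,\Delta_u\sigma^i\cdot\Delta_u\sigma^i,\qquad h_u(t,\bar u(t),0)=\bar H_u(t). \tag{2.8}$$
These two quantities do not depend on $N$.

### 2.4. Pontryagin multipliers

Let $\mathcal K\subset\mathbb R^{1+n_\Phi}$ be the cone of vectors whose components are nonpositive for the cost and for the inequality constraints active at $\bar u$, and zero for the equality constraints. Membership in its polar cone $\mathcal K^\circ$ expresses the usual sign and complementarity conditions. The set of *Pontryagin multipliers* is the compact set
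$$\Lambda_P(\bar u):=\Big\{\lambda\in\mathcal K^\circ;\ |\lambda|=1,\ \ \mathbb E\int_0^Th(t,u(t),0)\,dt\ge0\ \text{ for all }u\in\mathcal B\Big\}. \tag{2.9}$$

**Lemma 2.2.** *In the standard case with $\mathbb G=\mathbb F$, the inequalities in (2.9) are equivalent to Peng's condition: a.e., $h(t,u,0)\ge0$ for all $u\in U(t,\omega)$.*

*Proof.* The pointwise condition clearly implies the integral one. Conversely, let $(u^j)$ be a Castaing representation of $U$, that is, a sequence of progressive selections that is pointwise dense [19, Theorem 14.5]. Test (2.9) with the control equal to $u^j$ on the set $\{h(t,u^j(t),0)<0,\ |u^j-\bar u|\le l\}$, and to $\bar u$ elsewhere. It follows that this set is negligible for all integers $j$ and $l$. We conclude by density and by continuity of $h$ in $u$. □

## 3. Second order optimality conditions

### 3.1. Critical directions and second variation

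A *needle direction* is a finite sum $\pi=\sum_{j=1}^k\pi_j\delta_{u^j}$, with $\pi_j\ge0$ and $u^j\in\mathcal B$. It describes the perturbation that uses $u^j$ during a fraction $s\pi_j$ of every short time interval, where $s>0$ is small. We write $|\pi|:=\sum_j\pi_j$ and $\Delta_j:=\Delta_{u^j(t)}$.

We call $\pi$ *neutral* if $\pi_j\Delta_j\sigma=0$ a.e. for all $j$. This holds if $\pi=0$, or if the volatility is uncontrolled. **We take $N=2$ if $\pi$ is neutral. Otherwise we take $N=4$ and assume $(H_4)$.**

With $v\in\mathcal U^4$ and $\pi$ we associate the solution $(\Sigma,z)$, with zero initial value, of the linear system
$$\begin{aligned}
d\Sigma={}&\Big(\bar f_y\Sigma+\Sigma\bar f_y^\top+\sum_i\bar\sigma^i_y\Sigma\bar\sigma_y^{i\top}+\sum_{i,j}\pi_j\,\Delta_j\sigma^i(\Delta_j\sigma^i)^\top\Big)dt+\sum_i\big(\bar\sigma_y^i\Sigma+\Sigma\bar\sigma_y^{i\top}\big)dW_i,\\
dz={}&\Big(\bar f_yz+\tfrac12\bar f_{yy}:\Sigma+\bar f_uv+\sum_j\pi_j\Delta_jf\Big)dt\\
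&+\sum_i\Big(\bar\sigma^i_yz+\tfrac12\bar\sigma^i_{yy}:\Sigma+\bar\sigma^i_uv+\sum_j\pi_j\Delta_j\sigma^i\Big)dW_i .
\end{aligned}\tag{3.1}$$
Lemma 5.1 identifies $sz$ and $s\Sigma$, to first order, with the mean and covariance of the relaxed state perturbation conditional on $W$.

Set
$$g(t,\xi):=h_u(t,\bar u(t),\xi)\,v(t)+\sum_j\pi_j\,h(t,u^j(t),\xi).$$
The *first variation* $\Gamma'(v,\pi)\in\mathbb R^{1+n_\Phi}$ is defined by
$$\lambda\cdot\Gamma'(v,\pi)=\mathbb E\int_0^Tg(t,0)\,dt\qquad\text{for all }\lambda. \tag{3.2}$$
We say that $(v,\pi)$ is *critical* if $\Gamma'(v,\pi)\in\mathcal K$. The *second variation* is
$$Q[\lambda](v,\pi):=\mathbb E\int_0^T\Big(h_{uu}(t,\bar u,0)(v,v)+2g_\xi(t,0)z+g_{\xi\xi}(t,0):\Sigma\Big)dt. \tag{3.3}$$
If $\pi$ is neutral, then $\Sigma=0$ and the last term is omitted.

The integrand in (3.3) is bounded by $C(|V|+|Z|)\big(|v|^2+(1+|v|)(|z|+|\Sigma|)\big)$. By Hölder's inequality and lemma A.1, $Q[\lambda](v,\pi)$ is well defined and continuous in $(\lambda,v)\in\mathbb R^{1+n_\Phi}\times\mathcal U^4$.

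For $\pi=0$ these objects are the classical ones, as the next lemma shows.

**Lemma 3.1.** *If $\pi$ is neutral, then $\Gamma'(v,\pi)=\mathbb E\,\chi'(\bar y(T))z(T)$ and*
$$Q[\lambda](v,\pi)=\mathbb E\Big[\int_0^T\Big(D^2\bar H(v,z)^2+2\sum_j\pi_j(\Delta_jH_y)z\Big)dt+D^2L^F(\bar y(T))(z(T))^2\Big], \tag{3.4}$$
*where $D^2\bar H$ is the Hessian with respect to $(u,y)$.*

*Proof.* The first formula follows from Itô's formula for $p\cdot z$. For the second, put $a:=\bar f_uv+\sum_j\pi_j\Delta_jf$, $b^i:=\bar\sigma^i_uv$, and
$$I:=2Pz\cdot a+\sum_i\big(2R^iz+2P\bar\sigma^i_yz+Pb^i\big)\cdot b^i .$$
Differentiate (2.4), using that $\tilde\sigma$ vanishes at $(\bar u,0)$, and at $(u^j,0)$ when $\pi_j>0$. The integrand of (3.3) becomes
$$\bar H_{uu}(v,v)+2\bar H_{uy}(v,z)+2\sum_j\pi_j(\Delta_jH_y)z+I.$$
By (2.6) and Itô's formula for $Pz\cdot z$,
$$\mathbb E\int_0^TI\,dt=\mathbb E\Big[\int_0^T\bar H_{yy}(z,z)\,dt+D^2L^F(\bar y(T))(z(T))^2\Big].$$
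This gives (3.4). □

### 3.2. Pontryagin minima

We call $(v,w)\in\mathcal U^\infty\times\mathcal U^2$ a *second order tangent pair* if, along some sequence $s\downarrow0$, there exist $u_s\in\mathcal U_{ad}$ such that
$$\|u_s-\bar u\|_\infty=O(s),\qquad\|u_s-\bar u-sv-s^2w\|_2=o(s^2). \tag{3.5}$$
The pair $(0,0)$ always has this property. We can now state the main result.

**Theorem 3.2.** *Assume $(H_2)$ and (2.2), and let $\bar u$ be a Pontryagin minimum of (P). Let $(v,w)$ be a second order tangent pair and $\pi$ a needle direction such that $(v,\pi)$ is critical. If $\pi$ is not neutral, assume also $(H_4)$. Then $\Lambda_P(\bar u)$ is nonempty and*
$$\max_{\lambda\in\Lambda_P(\bar u)}\Big\{Q[\lambda](v,\pi)+2\,\mathbb E\int_0^T\bar H_uw\,dt\Big\}\ \ge\ 0. \tag{3.6}$$

The term in $w$ accounts for the curvature of the control constraints. It disappears in the polyhedral case.

**Corollary 3.3.** *Assume $(H_2)$ and (2.3), each $U(t,\omega)$ being a convex polyhedron, and let $\bar u$ be a Pontryagin minimum. Let $v\in\mathcal U^4$ be $\mathbb G$-progressive and a.e. tangent to $U(t,\omega)$ at $\bar u(t,\omega)$. Let $\pi$ be a needle direction such that $(v,\pi)$ is critical, and assume $(H_4)$ if $\pi$ is not neutral. Then*
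$$\max_{\lambda\in\Lambda_P(\bar u)}Q[\lambda](v,\pi)\ge0 .$$

**Remark 3.4.** Take $\mathbb G=\mathbb F$, $\pi=0$, and $\sigma$ independent of $u$. By lemmas 2.2 and 3.1, $\Lambda_P(\bar u)$ and $Q$ are then the normalized multipliers and the quadratic form of [2]. Hence corollary 3.3 contains [2, Theorem 3.2], with no additional smoothness.

### 3.3. Examples

In the three examples, $d=1$, $y_0=0$ and $\bar u=0$. The control sets are compact, so $(H_4)$ holds after a cut-off in $u$.

**Example 3.5** (the Pontryagin form matters). Let $T=1$, $\mathbb G=\mathbb F$, $U=[-1,1]\times\{0,1\}$, and
$$dy_1=u_1dt,\qquad dy_2=u_2dW,\qquad\varphi=-y_1^2,$$
with the constraint $\mathbb E\big(y_1(1)^2-y_2(1)^2\big)\le0$. Here $p=q=0$, so every $(\nu,\Psi)\ge0$ makes $H$ vanish. Tangent directions have $v_2=0$ and are critical, and
$$Q[\lambda](v,0)=2(\Psi-\nu)\,\mathbb Ez_1(1)^2,\qquad h(t,u,0)=-\Psi u_2^2 .$$
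The classical second order condition holds with $\lambda=(1,1)$, and Peng's condition holds with $\lambda=(1,0)$. But $\Lambda_P(\bar u)=\{(1,0)\}$, so (3.6) fails for $v=(1,0)$ and $w=0$. The theorem thus excludes a control that passes both tests separately.

**Example 3.6** (the covariance term matters). Let $T=2$, $U=\{0,1\}$, and let $\mathbb G$ be arbitrary. There is no final constraint, and
$$dy_1=\mathbf 1_{[0,1)}u\,dW,\qquad dy_2=\mathbf 1_{[1,2]}u\,dW,\qquad\varphi=y_1^4+y_2^4-c\,y_1^2y_2^2 .$$
For $\nu=1$ we have $V=\varphi$ and $Z=0$. Therefore $h(t,1,\xi)$ equals $6\xi_1^2-c\xi_2^2$ on $[0,1)$ and $6\xi_2^2-c\xi_1^2$ on $[1,2]$.

Peng's condition holds with equality, and the only tangent direction is $0$. A needle supported in an interval not containing $t=1$ has nonnegative cost. None of these tests restricts $c$.

Now let $\pi=\delta_{u^1}$ with $u^1\equiv1$. Then $\Sigma(t)=\operatorname{diag}(t\wedge1,(t-1)^+)$ and $Q[1](0,\pi)=2(6-c)$, so the theorem requires $c\le6$. For deterministic controls this threshold is exact. Indeed, the cost is then $3a_1^2+3a_2^2-ca_1a_2$, where $a_i:=\int_{i-1}^iu\,dt$.

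**Example 3.7** (the multiplier depends on the direction). Keep the dynamics of example 3.6, add $dy_3=u'dt$ with $u'\in[-1,1]$, and allow only deterministic controls. Minimize $y_3(2)$ subject to
$$\mathbb E\big(y_1^2y_2^2-\tfrac13y_i^4-y_3\big)(2)\le0,\qquad i=1,2.$$
The constraints read $y_3(2)\ge\max\{a_1(a_2-a_1),\,a_2(a_1-a_2)\}$, so $\bar u=0$ is a global solution. Pontryagin multipliers satisfy $\nu=\Psi_1+\Psi_2$.

Let $\pi^i$ be the unit mass at $(u,u')=(\mathbf 1_{[i-1,i)},0)$. Then $(0,\pi^i)$ is critical and $Q[\lambda](0,\pi^i)=-2\Psi_i$. No multiplier serves both directions, so the maximum in (3.6) is needed. The same controls show that $\bar u$ minimizes $\lambda\cdot\Gamma$ for no nonzero $\lambda\in\mathcal K^\circ$.

## 4. Proof of theorem 3.2

### 4.1. Finite relaxation

Fix $u^0,\dots,u^k\in\mathcal U_{ad}$, and let $\mathcal A:=\{\alpha\in\mathbb R_+^{k+1};\ \sum_j\alpha_j=1\}$. Let $B^0,\dots,B^k$ be independent $d$-dimensional Brownian motions on an auxiliary space $\Omega'$. On the product $\Omega\times\Omega'$, set for $\alpha\in\mathcal A$
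$$M^j:=\alpha_jW+\sqrt{\alpha_j}\,B^j-\alpha_j\sum_{l=0}^k\sqrt{\alpha_l}\,B^l .$$
A direct computation gives
$$\sum_jM^j=W,\qquad d\langle M^j_i,M^{j'}_{i'}\rangle=\delta_{jj'}\delta_{ii'}\alpha_j\,dt,\qquad d\langle M^j_i,W_{i'}\rangle=\delta_{ii'}\alpha_j\,dt. \tag{4.1}$$
The *relaxed state equation* is
$$dy=\sum_{j=0}^k\big(\alpha_jf(t,u^j,y)\,dt+\sigma(t,u^j,y)\,dM^j\big),\qquad y(0)=y_0. \tag{4.2}$$
The data and the controls still depend on $\omega\in\Omega$ only. We set $\hat\Gamma(\alpha):=\mathbb E\chi(y(T))$.

**Proposition 4.1.** *Let $(v,w)$ and $u_s$ satisfy (3.5), and let $\pi=\sum_{j=1}^k\pi_j\delta_{u^j}$ be a needle direction. Assume $(H_4)$ if $\pi$ is not neutral. For $\gamma\in\mathbb R^k_+$, take*
$$u^0=u_s,\qquad\alpha_j=s\pi_j+s^2\gamma_j\ \ (j\ge1),\qquad\alpha_0=1-\textstyle\sum_{j\ge1}\alpha_j. \tag{4.3}$$
*Then, uniformly for $\gamma$ in bounded sets,*
$$\hat\Gamma(\alpha)=\Gamma(\bar u)+s\,\Gamma'(v,\pi)+s^2\Big(e+\sum_j\gamma_j\Gamma'(0,\delta_{u^j})\Big)+o(s^2), \tag{4.4}$$
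*where the vector $e$ is defined by*
$$\lambda\cdot e=\tfrac12Q[\lambda](v,\pi)+\mathbb E\int_0^T\bar H_u(w-|\pi|v)\,dt\qquad\text{for all }\lambda. \tag{4.5}$$

To return to classical controls, divide $[0,T]$ into $2^r$ equal cells. Divide each cell into consecutive intervals of relative lengths $\alpha_0,\dots,\alpha_k$, and let $E_j$ be the union of the intervals of index $j$. By (2.2),
$$u_{r,\alpha}:=\sum_j\mathbf 1_{E_j}u^j\in\mathcal U_{ad}.$$

**Proposition 4.2.** *For fixed $u^0,\dots,u^k$, the maps $\alpha\mapsto\Gamma(u_{r,\alpha})$ are continuous, and converge to $\hat\Gamma$ uniformly on $\mathcal A$ as $r\to\infty$.*

### 4.2. Separation

Let $e$ be given by (4.5), and let $\mathcal C$ be the convex cone generated by the vectors $\Gamma'(0,\delta_u)$, $u\in\mathcal B$.

**Lemma 4.3.** *Under the hypotheses of theorem 3.2, $0$ is not an interior point of $e+\mathcal C-\mathcal K$.*

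*Proof.* Suppose that it is. Then this set contains a nondegenerate simplex, which itself contains a ball $\mathbb B=\{|x|\le2\rho\}$ with $\rho>0$. Only finitely many controls of $\mathcal B$ are needed to represent the vertices. We add them to the list $u^1,\dots,u^k$ with weights $\pi_j=0$. Barycentric coordinates give continuous maps $\gamma:\mathbb B\to\mathbb R^k_+$ and $\theta:\mathbb B\to\mathcal K$ such that
$$x=e+\sum_j\gamma_j(x)\Gamma'(0,\delta_{u^j})-\theta(x).$$

Let $\alpha(x)$ be given by (4.3) with $\gamma=\gamma(x)$, and put $u^x:=u_{r,\alpha(x)}$. By propositions 4.1 and 4.2, for each small $s$ in the sequence we can choose $r$ such that
$$\Gamma(u^x)-\Gamma(\bar u)=s\,\Gamma'(v,\pi)+s^2\big(x+\theta(x)+\eta(x)\big),$$
where $\eta$ is continuous and $|\eta|\le\rho$ on $\mathbb B$.

Let $\mathbf e_0:=(1,0,\dots,0)$. By Brouwer's theorem, the map $x\mapsto-\rho\mathbf e_0-\eta(x)$ has a fixed point $x\in\mathbb B$. At this point,
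$$\Gamma(u^x)-\Gamma(\bar u)=s\,\Gamma'(v,\pi)+s^2\big(\theta(x)-\rho\mathbf e_0\big).$$
This vector belongs to $\mathcal K$ and has a negative first component. It is $O(s)$, so the inactive constraints also hold for small $s$. Thus $u^x$ is feasible and $J(u^x)<J(\bar u)$.

Finally, $\|u^x-\bar u\|_\infty$ is bounded independently of $s$ and $r$, and almost surely
$$\int_0^T|u^x-\bar u|\,dt\le T\sum_{j=0}^k\alpha_j\|u^j-\bar u\|_\infty=O(s).$$
This contradicts definition 2.1. □

*Proof of theorem 3.2.* By lemma 4.3, there is a unit vector $\lambda$ that is nonnegative on the convex set $e+\mathcal C-\mathcal K$. Since $\mathcal C$ and $\mathcal K$ are cones, $\lambda\in\mathcal K^\circ$, $\lambda$ is nonnegative on $\mathcal C$, and $\lambda\cdot e\ge0$. In particular $\lambda\in\Lambda_P(\bar u)$.

Since $u_s\in\mathcal B$, (2.8) and (2.9) give
$$\mathbb E\int_0^T\bar H_uv\,dt=\lim_{s}\ s^{-1}\,\mathbb E\int_0^Th(t,u_s,0)\,dt\ge0 .$$
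In view of (4.5), the inequality $\lambda\cdot e\ge0$ therefore implies (3.6). □

### 4.3. Polyhedral control sets

We use a density argument in the spirit of Dmitruk [5] and Wachsmuth [21].

*Proof of corollary 3.3.* For integers $l\ge1$, the sets
$$S_l:=\{(t,\omega);\ |v|\le l,\ \bar u+v/l\in U\}$$
are $\mathbb G$-progressive and increasing. Their union has full measure, because $U$ is polyhedral.

For a bounded scalar $\mathbb G$-progressive process $\psi$, set $A\psi:=\Gamma'(\psi v,0)$. Let $Y_l$ be the image under the linear map $A$ of the processes that vanish outside $S_l$. These increasing subspaces of $\mathbb R^{1+n_\Phi}$ are eventually equal to some $Y_{l_0}$. Hence $A1=\lim_lA\mathbf 1_{S_l}$ belongs to $Y_{l_0}$.

The vectors $A(1-\mathbf 1_{S_l})$ thus lie in $Y_{l_0}$ and tend to $0$. Using a linear right inverse of $A$ on $Y_{l_0}$, we write them as $A\psi_l$, where $\psi_l$ vanishes outside $S_{l_0}$ and $\|\psi_l\|_\infty\to0$.

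Set $v_l:=(\mathbf 1_{S_l}+\psi_l)v$. Then $\Gamma'(v_l,\pi)=\Gamma'(v,\pi)$ and $v_l\to v$ in $\mathcal U^4$. For large $l$ we have $0\le\mathbf 1_{S_l}+\psi_l\le2\cdot\mathbf 1_{S_l}$. So $v_l$ is bounded, and $\bar u+sv_l\in\mathcal U_{ad}$ for $0\le s\le1/(2l)$.

Theorem 3.2, applied to the pair $(v_l,0)$, gives $\lambda_l\in\Lambda_P(\bar u)$ with $Q[\lambda_l](v_l,\pi)\ge0$. We pass to the limit using the compactness of $\Lambda_P(\bar u)$ and the continuity of $Q$. □

## 5. Proof of proposition 4.1

### 5.1. Size of the perturbation

We write $X=O^*(s^a)$ when $\|X\|_{\beta,\infty}=O(s^a)$ for every $\beta<\infty$. By Hölder's inequality, these exponents add under multiplication. All estimates below are uniform for bounded $\gamma$. Put $v_s:=(u_s-\bar u)/s$. This family is bounded in $\mathcal U^\infty$ and converges to $v$ in $\mathcal U^2$.

Let $y$ solve (4.2), and set $\xi:=y-\bar y$. Since $\sum_jM^j=W$,
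$$d\xi=\sum_{j=0}^k\big(\alpha_j\tilde f(t,u^j,\xi)\,dt+\tilde\sigma(t,u^j,\xi)\,dM^j\big),\qquad\xi(0)=0. \tag{5.1}$$
The drift is bounded by $C(|\xi|+s)$. By (4.1), the trace of the quadratic variation has density
$$\sum_j\alpha_j|\tilde\sigma(t,u^j,\xi)|^2\le C\Big(|\xi|^2+s^2+s\sum_{j\ge1}\pi_j|\Delta_j\sigma|^2\Big).$$
Lemma A.1 gives
$$\xi=O^*(s^{1/2}),\qquad\text{and}\quad\xi=O^*(s)\ \text{ if }\pi\text{ is neutral}. \tag{5.2}$$
With our choice of $N$, it follows that $|\xi|^{N+1}=O^*(s^{5/2})$ in both cases.

### 5.2. Conditional moments

Let $\mathbb E'$ denote integration over $\Omega'$. Set $z_s:=s^{-1}\mathbb E'\xi$ and $\Sigma_s:=s^{-1}\mathbb E'(\xi\xi^\top)$.

**Lemma 5.1.** *We have $\|z_s-z\|_{2,\infty}+\|\Sigma_s-\Sigma\|_{2,\infty}\to0$.*

*Proof.* Define the following functions of $(t,u,\xi)$:
$$a:=\tilde f\xi^\top+\xi\tilde f^\top+\sum_i\tilde\sigma^i\tilde\sigma^{i\top},\qquad b^i:=\tilde\sigma^i\xi^\top+\xi\tilde\sigma^{i\top}.$$
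By Itô's formula and (4.1),
$$d(\xi\xi^\top)=\sum_j\Big(\alpha_j\,a(t,u^j,\xi)\,dt+\sum_ib^i(t,u^j,\xi)\,dM^j_i\Big). \tag{5.3}$$
Apply $\mathbb E'$ to (5.1) and (5.3). By lemma A.3, each integrand is replaced by its $\mathbb E'$-mean, and $dM^j$ is replaced by $\alpha_j\,dW$. All the resulting coefficients have the form $\mathbb E'\sum_j\alpha_j\psi(t,u^j,\xi)$, where $\psi$ is one of $\tilde f$, $\tilde\sigma^i$, $a$, $b^i$.

Each such $\psi$ vanishes at $(\bar u,0)$. It is of class $C^{2,1}$ locally, with bounds that are polynomial in $\xi$ when $u-\bar u$ is bounded. By (4.3) and (5.2), with derivatives taken at $(t,\bar u,0)$,
$$\sum_j\alpha_j\psi(t,u^j,\xi)=\psi_\xi\xi+\tfrac12\psi_{\xi\xi}:\xi\xi^\top+s\psi_uv_s+s\sum_{j\ge1}\pi_j\psi(t,u^j,0)+O^*(s^{3/2}).$$
The first derivatives of $a$ and $b^i$ vanish at $(\bar u,0)$, and $b^i(t,u,0)=0$. Substituting and dividing by $s$, we find that $(\Sigma_s,z_s)$ solves (3.1) with $v_s$ in place of $v$, up to additional drift and volatility terms of $L^2$ norm $O(s^{1/2})$. The result follows from lemma A.1. □

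### 5.3. Expansion of the Lagrangian

It suffices to prove (4.4) after taking the scalar product with a fixed $\lambda$. Set $\Theta(t):=|V(t)|+|Z(t)|$, so that $\|\Theta\|_2<\infty$. On the set $\{|u-\bar u(t)|\le R,\ |\xi|\le\rho\}$, the derivatives of $\mathbb H$ in $(u,\xi)$ up to order $N$, and their Lipschitz constants, are bounded by $C_R\Theta(t)(1+\rho)^N$.

Apply Itô's formula to $V(t)(\xi(t))$, which is a polynomial in $\xi(t)$ and in the coefficients of $V(t)$. By (4.1), the covariation of these coefficients with $\xi$ contributes
$$\sum_j\alpha_j\sum_i\nabla Z^i(\xi)\cdot\tilde\sigma^i(t,u^j,\xi)\,dt.$$
The stochastic integrals are martingales, by (5.2) and lemma A.2. Since $V(0)(0)=0$, we obtain
$$\mathbb E\,V(T)(\xi(T))=\mathbb E\int_0^T\Big(\sum_j\alpha_j\mathbb H(t,u^j,\xi)-\big[\mathsf T_N\mathbb H(t,\bar u,\cdot)\big](\xi)\Big)dt .$$
As $\mathbb H(t,\bar u,0)=0$, the last term differs from $\mathbb H(t,\bar u,\xi)$ by $\Theta\,O^*(s^{5/2})$. Similarly, $V(T)(\xi(T))$ differs from $L^F(y(T))-L^F(\bar y(T))$ by $O(s^{5/2})$ in $L^1$. Hence
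$$\lambda\cdot\big(\hat\Gamma(\alpha)-\Gamma(\bar u)\big)=\sum_{j=0}^k\alpha_j\,\mathbb E\int_0^Th(t,u^j,\xi)\,dt+O(s^{5/2}). \tag{5.4}$$

*The terms $j\ge1$.* Expand $h(t,u^j,\cdot)$ to second order at $0$. The remainder is $\Theta\,O^*(s^{3/2})$. The Taylor coefficients do not depend on $\omega'\in\Omega'$ and are bounded by $C\Theta$. Lemma 5.1 therefore gives
$$\mathbb E\int_0^Th(t,u^j,\xi)\,dt=\mathbb E\int_0^T\Big(h+s\,h_\xi z+\tfrac s2\,h_{\xi\xi}:\Sigma\Big)dt+o(s), \tag{5.5}$$
where $h$ and its derivatives on the right are evaluated at $(t,u^j,0)$.

*The term $j=0$.* Here we use $h(t,\bar u,\cdot)\equiv0$, expanding first in $u$ and then in $\xi$. With derivatives at $(t,\bar u,0)$,
$$h(t,u_s,\xi)=s\Big(h_uv_s+h_{u\xi}(v_s,\xi)+\tfrac12(h_uv_s)_{\xi\xi}:\xi\xi^\top\Big)+\tfrac{s^2}2h_{uu}(v_s,v_s)+\Theta\,O^*(s^{5/2}).$$
When $N=2$, the term with a third derivative is omitted. The remainder estimate still holds, because then $s|\xi|^2=O^*(s^3)$. Using (3.5) for the first term, and lemma 5.1 and dominated convergence for the others, we get
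$$\begin{aligned}\mathbb E\int_0^Th(t,u_s,\xi)\,dt={}&s\,\mathbb E\int_0^T\bar H_uv\,dt\\&+s^2\,\mathbb E\int_0^T\Big(\bar H_uw+h_{u\xi}(v,z)+\tfrac12(h_uv)_{\xi\xi}:\Sigma+\tfrac12h_{uu}(v,v)\Big)dt+o(s^2).\end{aligned}\tag{5.6}$$

Multiply (5.5) by $s\pi_j+s^2\gamma_j$ and (5.6) by $\alpha_0=1-s|\pi|+O(s^2)$, and insert the results in (5.4). By (3.2) and (3.3), this is (4.4). □

## 6. Proof of proposition 4.2

The map $\alpha\mapsto u_{r,\alpha}$ is continuous into $\mathcal U^2$, which proves the continuity statement. For the convergence, we reduce to a discrete scheme and then use a Gaussian independence property.

Put $F^j(t,y)=(f^j,\sigma^j)(t,y):=(f,\sigma)(t,u^j(t),y)$. The state $y[u_{r,\alpha}]$ and the relaxed state both solve an equation of the form
$$dy=\sum_j\big(f^j(t,y)\,a_j(t)\,dt+\sigma^j(t,y)\,dX^j\big),\qquad y(0)=y_0. \tag{6.1}$$
In the *classical case*, $a_j=\mathbf 1_{E_j}$ and $X^j=\int\mathbf 1_{E_j}dW$. In the *relaxed case*, $a_j=\alpha_j$ and $X^j=M^j$. In both cases the components of the $X^j$ are orthogonal continuous martingales, with $d\langle X^j_i\rangle=a_j\,dt$ and $0\le a_j\le1$.

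### 6.1. A uniform time discretization

Fix an integer $\ell$. Let $t_l:=l2^{-\ell}T$, and $\underline t:=t_l$ for $t\in[t_l,t_{l+1})$. On that interval, let $F^j_\ell(t,y)$ be the mean of $F^j(\cdot,y)$ over $[t_{l-1},t_l]$, or $0$ if $l=0$. This function is $\mathcal F_{t_l}$-measurable, and has the same Lipschitz and linear growth bounds in $y$ as $F^j$.

For each $y$, we have $F^j_\ell(\cdot,y)\to F^j(\cdot,y)$ in $L^2$. It follows that the uniformly bounded processes
$$\varepsilon_\ell(t):=\sum_j\sup_y\frac{|F^j_\ell(t,y)-F^j(t,y)|}{1+|y|^2}$$
tend to $0$ in measure. Indeed, the quotient is at most $C/\rho$ for $|y|\ge\rho\ge1$, and on the ball $|y|\le\rho$ the common Lipschitz bound reduces the supremum to a finite net. In particular $\|\varepsilon_\ell\|_4\to0$.

Let $y_\ell$ solve (6.1) with $F^j(t,y(t))$ replaced by $F^j_\ell(t,y_\ell(\underline t))$. By lemma A.1, the moments of $y$ and $y_\ell$ are bounded uniformly in $\ell$, $r$ and $\alpha$. Moreover $\mathbb E|y(t)-y(\underline t)|^2\le C2^{-\ell}$, and
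$$|F^j(t,y(t))-F^j_\ell(t,y_\ell(\underline t))|\le\varepsilon_\ell(t)(1+|y(t)|^2)+C|y(t)-y(\underline t)|+C|y(\underline t)-y_\ell(\underline t)| .$$
Lemma A.1 and the polynomial growth of $\chi'$ now give, in both cases,
$$\big|\mathbb E\chi(y(T))-\mathbb E\chi(y_\ell(T))\big|\le C\big(\|\varepsilon_\ell\|_4+2^{-\ell/2}\big), \tag{6.2}$$
where $C$ does not depend on $\ell$, $r$ or $\alpha$.

### 6.2. Asymptotic independence

Keep $\ell$ fixed and let $r\ge\ell$. Let $G$ be the vector of all increments of the processes $X^j-\alpha_jW$ over the intervals $[t_l,t_{l+1}]$. In both cases, $\int_{t_l}^{t_{l+1}}a_j\,dt=\alpha_j2^{-\ell}T$. The recursion for $y_\ell(t_l)$ thus shows that
$$\chi(y_\ell(T))=\Xi(\omega,\alpha,G),$$
with the *same* function $\Xi$ in the two cases, independent of $r$.

The function $\Xi$ is $\mathcal F_T$-measurable in $\omega$ and continuous in $(\alpha,G)$. It satisfies $|\Xi|\le\vartheta(\omega)(1+|G|)^{\kappa'}$ for some $\kappa'$, where $\vartheta$ has polynomial growth in the grid increments of $W$. Let $\mathcal E$ be the separable Banach space of continuous functions of $(\alpha,G)$ whose quotient by $(1+|G|)^{\kappa'+1}$ vanishes at infinity, normed by the supremum of that quotient. Then $\Xi\in L^2(\Omega;\mathcal E)$.

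In both cases $G$ is a centered Gaussian vector, and its components for different intervals or different coordinates are uncorrelated. For a given interval and coordinate, the covariance between the indices $j$ and $j'$ is
$$(\delta_{jj'}\alpha_j-\alpha_j\alpha_{j'})\,2^{-\ell}T .$$
So $G$ has the same law $\mu_\alpha$ in the two cases, with moments bounded uniformly in $\alpha$. In the relaxed case $G$ is independent of $\mathcal F_T$, and therefore
$$\mathbb E\chi(y_\ell(T))=\int\mathbb E\,\Xi(\cdot,\alpha,x)\,\mu_\alpha(dx). \tag{6.3}$$

Now consider the classical case. Let $\mathcal H_r$ be the $\sigma$-field generated by the values of $W$ on the grid of step $2^{-r}T$. The function $\mathbf 1_{E_j}-\alpha_j$ has zero integral on each cell of this grid. Hence $G$ is uncorrelated with these values, and is independent of $\mathcal H_r$ because the variables are jointly Gaussian. With $\Xi_r:=\mathbb E[\Xi\mid\mathcal H_r]$, it follows that $\mathbb E\,\Xi_r(\cdot,\alpha,G)$ equals the right-hand side of (6.3).

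The $\mathcal H_r$ increase and generate $\mathcal F_T$ up to null sets, so $\Xi_r\to\Xi$ in $L^2(\Omega;\mathcal E)$. By the Cauchy–Schwarz inequality,
$$\sup_{\alpha\in\mathcal A}\big|\mathbb E(\Xi-\Xi_r)(\cdot,\alpha,G)\big|\le C_\ell\,\|\Xi-\Xi_r\|_{L^2(\Omega;\mathcal E)}\longrightarrow0 .$$
For fixed $\ell$, the classical value of $\mathbb E\chi(y_\ell(T))$ thus converges to the relaxed one, uniformly in $\alpha$. We conclude by (6.2), letting first $r\to\infty$ and then $\ell\to\infty$. □

## Appendix A. Standard estimates

**Lemma A.1.** *Let $x$ be a continuous semimartingale with deterministic initial value $x_0$, drift $a\,dt$, and $d\operatorname{tr}\langle x\rangle=|b|^2dt$. Assume that*
$$|a(t)|+|b(t)|\le C\Big(\sup_{t'\le t}|x(t')|+\rho(t)\Big)$$
*for a nonnegative progressive process $\rho$. Then, for $2\le\beta<\infty$,*
$$\|x\|_{\beta,\infty}\le C'(|x_0|+\|\rho\|_\beta),$$
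*where $C'$ depends only on $C$, $\beta$, $T$ and the dimension.*

*Proof.* Stop $x$ when it leaves a ball, apply the Burkholder–Davis–Gundy and Gronwall inequalities, and let the radius tend to infinity. □

The next lemma is a special case of [8, Theorem 5.1].

**Lemma A.2.** *Consider, in the Brownian filtration, a finite dimensional backward equation whose generator is linear in $(V,Z)$ with bounded progressive coefficients. If the final value belongs to $L^\beta$, with $2\le\beta<\infty$, then there is a unique solution such that*
$$\mathbb E\sup_t|V(t)|^\beta+\mathbb E\Big(\int_0^T|Z|^2dt\Big)^{\beta/2}<\infty .$$

**Lemma A.3.** *In the setting of section 4.1, let $X$ be progressive and square integrable on $[0,T]\times\Omega\times\Omega'$. Then*
$$\mathbb E'\int_0^tX\,dW_i=\int_0^t\mathbb E'X\,dW_i,\qquad\mathbb E'\int_0^tX\,dB^j_i=0 .$$

*Proof.* Both identities are immediate for elementary integrands, and extend to all $X$ by Itô's isometry. □
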